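# What fusion buys: The exact efficiency of the fused Kolmogorov filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fused Kolmogorov filter adds up Kolmogorov–Smirnov statistics computed from $3,4,\dots,M$ slices of the response. We determine how much of the information lost by slicing this sum recovers when dependence is confined to a band of response quantiles of width of order $1/M$. At all but a vanishing fraction of band positions it recovers everything: the unmodified filter attains the minimax limiting power, even inside the critical window. For $M\ll\sqrt n$, its worst-case efficiency near the quantile $v$ is $1$ if $v$ is irrational. If $v=a/q\in(0,1)$ in lowest terms, it is $q/(q+1)$ for odd $q$ and $\sqrt{q/(q+2)}$ for even $q$. The efficiency never falls below $1/\sqrt2$, whereas every single slicing has worst-case efficiency at most $1/2$. The main tool is a superconcentration inequality for fused statistics. It also yields a reweighted filter that adapts to the width of the band.

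## 1. Introduction

Let $Y$ be a continuous response and $X$ one of many candidate covariates. The fused Kolmogorov filter [Mai and Zou (2015)] cuts the sample into $G$ slices at the sample quantiles of $Y$. It records the largest Kolmogorov distance $\hat K(G)$ between the empirical distributions of $X$ in two slices, and ranks covariates by
$$
\hat K=\sum_{G=3}^M\hat K(G).\tag{1}
$$
The summation is called fusion. It helps in the simulations of Mai and Zou. Their theory, however, treats the slicings separately and adds the errors, so the guarantee for the sum is no better than that for one term. We ask how much of the information lost by slicing is recovered by fusion.

The idea of fusion comes from Cook and Zhang (2014), who construct a fused estimator of the central subspace whose asymptotic variance is no larger than that of its components. Kim and Shin (2017) argue that fusion cannot entirely repair the loss from slicing. They propose a cumulative filter with a better sufficient condition for sure screening. We know of no earlier result on the exact power of (1) against localized dependence.

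Our benchmark comes from the detection of a signal on an unknown interval. Sharp constants are attained by scan statistics [Dümbgen and Spokoiny (2001), Arias-Castro, Donoho and Huo (2005), Walther (2010)] and by an average of likelihood ratios [Chan and Walther (2013)]. Sharpnack and Arias-Castro (2016) find the limiting power of the Gaussian scan, and Arias-Castro et al. (2018) give first-order thresholds for permutation and rank scans. These procedures maximize or exponentiate over intervals chosen to approximate every possible signal, so one well-placed interval can decide the test. Their analysis does not apply to (1). Its intervals $((l-1)/G,l/G]$ cannot approximate every signal, and it averages the well-placed slicings linearly with all the others.

We show that (1) is nevertheless optimal at most positions. The gain in the critical window may come from only about one slicing in $\log M$. But the null fluctuations of the standardized average are at most $(\log M)^{-3/2+o(1)}$, so this minority is enough. Efficiency is lost only near rational quantiles, and we compute the loss exactly.

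Section 2 sets up the model and studies how uniform slices fit a band. Section 3 gives the theorems and discusses their conditions. Section 4 concludes, and all proofs are in the Appendix.

## 2. Method

### 2.1. The filter and the band model

We observe $n$ independent copies of $(X,Y)$, with continuous marginals. The *$G$-slices* are the intervals $J=((l-1)/G,l/G]$, $1\le l\le G$. Let $\hat F_J$ be the empirical distribution function of $X$ over the observations whose $Y$-rank $i$ satisfies $i/n\in J$. With $\|\cdot\|$ the supremum norm,
$$
\hat K(G)=\max_{J,J'}\|\hat F_J-\hat F_{J'}\|,\qquad \hat Z_G=2\sqrt{n/G}\,\hat K(G).
$$
These statistics are jointly distribution-free under independence. The *test at level* $\alpha_n\in(0,1/2]$ based on a statistic rejects when it exceeds its null $(1-\alpha_n)$-quantile. In screening, $\alpha_n$ bounds the expected fraction of noise covariates retained.

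Let $I\subset[0,1]$ be an interval of length $h$ and midpoint $v_n$. The *band model* is
$$
\Pr(X\le x\mid Y)=\begin{cases}F_1(x),&F_Y(Y)\in I,\\ F_0(x),&F_Y(Y)\notin I,\end{cases}
$$
where $F_0,F_1$ are arbitrary continuous distribution functions. All of these may depend on $n$. Put $\Delta=F_1-F_0$ and $\sigma(t)=2\sqrt{t(1-t)}$, and define
$$
\delta=\sup_x\frac{|\Delta(x)|}{2-\sigma(F_0(x))},\qquad \mu=2\delta\sqrt{nh},\qquad u=\sqrt{2\log(1/h)}.
$$
The signal size $\delta$ lies between $\|\Delta\|/2$ and $\|\Delta\|$. It equals $\|\Delta\|$ if the largest discrepancy is at a median of $F_0$. The denominator reflects the pairwise form of $\hat Z_G$. At a point $x$, the most extreme opposing slice contributes about $\sigma(F_0(x))u$, and the total must exceed the null value, which is about $2u$.

### 2.2. How uniform slices fit a band

As in Arias-Castro, Donoho and Huo (2005), we compare intervals by
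$$
\rho(J,I)=\frac{|J\cap I|}{\sqrt{|J||I|}}.
$$
Let $\rho_G(I)$ be the maximum of $\rho(J,I)$ over the $G$-slices. Write $|z|_{\mathbb Z}$ for the distance from $z$ to the nearest integer. Away from rationals with small denominators, many slicings fit well.

**Lemma 1.** *Let $I$ have length $h$ and right endpoint $b$, and let $2h\le\varepsilon\le1/4$. Suppose $|kb|_{\mathbb Z}\ge2h/\varepsilon$ for all integers $1\le k\le4/\varepsilon$. Then at least $\varepsilon^2/(4h)$ integers $G\in[(1-\varepsilon)/h,1/h]$ satisfy $\rho_G(I)\ge1-2\varepsilon$.*

Near a rational, the cut points of all slicings are tied together. With fractions in lowest terms, define
$$
e(v)=\begin{cases}
1,&v\text{ irrational},\\
q/(q+1),&v=a/q,\ q\ge3\text{ odd},\\
\sqrt{q/(q+2)},&v=a/q,\ q\text{ even},\\
1/\sqrt2,&v\in\{0,1\}.
\end{cases}
$$

**Lemma 2.** *Let $h\to0$ and $v_n\to v$.*

*(a) For each $\gamma<e(v)$ there is $c>0$ such that, for large $n$, at least $c/h$ integers $G\in[1/(2h),3/(2h)]$ satisfy $\rho_G(I)^2\ge\gamma$. If $|v_n-v|/h\to\infty$, this holds for each $\gamma<1$.*

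*(b) For rational $v$ there is a real $y$ such that the band with midpoint $v+yh$ eventually lies in $[0,1]$, and $(v_n-v)/h\to y$ implies $\sup_G\rho_G(I)^2\to e(v)$.*

## 3. Theory

### 3.1. Main theorems

**Regularity conditions.**

(C1) $M\to\infty$ and $M\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1)$.

(C2) $h\to0$, $Mh\ge2$ and $\mu^2/u^2=2nh\delta^2/\log(1/h)\to r\in(0,\infty)$.

(C3) $Mh$ is bounded.

Call $v_n$ *generic* if $|kv_n|_{\mathbb Z}\ge M^{-1/4}$ for all integers $1\le k\le\log M$. The other midpoints have Lebesgue measure at most $2M^{-1/4}\log M$. Every fixed irrational that is not a Liouville number is eventually generic. Let $\mathcal P_n$ be the class of band models with width $h$, signal size $\delta$ and a generic midpoint. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Assume (C1)–(C3) and $\mu-u\to\lambda\in(0,\infty)$. Let $\alpha_n\to0$ with $\alpha_n\ge(\log M)^{-1/2}$. Then*
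$$
\lim_{n\to\infty}\ \inf_{P\in\mathcal P_n}P(\text{the test based on }\hat K\text{ rejects})
=\Phi(\lambda)
=\lim_{n\to\infty}\ \sup_\varphi\inf_{P\in\mathcal P_n}E_P\varphi,
$$
*where $\varphi$ ranges over all tests of independence at level $\alpha_n$.*

The proof also shows that, for $r<1$, every test of vanishing level has vanishing worst-case power. Thus $r$ measures sample size in units of the information bound. The next theorem covers all positions.

**Theorem 2.** *Assume (C1)–(C3) and $\log(1/\alpha_n)=o(\log M)$, and fix $v\in[0,1]$.*

1. *If $v_n\to v$ and $r>1/e(v)$, the power of $\hat K$ tends to one.*
2. *If $nh^2\to\infty$ and $r<1/e(v)$, there are midpoints $v_n\to v$ at which the power of $\hat K$ is at most $\alpha_n+o(1)$.*
3. *If $nh^2\to0$, $v_n\to v\in(0,1)$ and $r>1$, the power of $\hat K$ tends to one.*
4. *If $nh^2\to\infty$ and $r<2$, then for any sequence $3\le G_n\le M$ there are midpoints at which the power of $\hat K(G_n)$ is at most $\alpha_n+o(1)$.*

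*Each statement holds for every sequence $(F_0,F_1)$ with signal size $\delta$.*

**Remark 1.** For $M\ll\sqrt n$, the exact worst-case sample size factors are as follows.

| Quantile $v$ | $0,\frac12,1$ | $\frac13$ | $\frac14$ | $\frac15$ | irrational |
|---|---|---|---|---|---|
| $1/e(v)$ | $\sqrt2$ | $4/3$ | $\sqrt{3/2}$ | $6/5$ | $1$ |

A single slicing needs a factor of at least $2$ at its worst position. For $M\gg\sqrt n$, the errors in the sample quantiles exceed the band width, and by part 3 they remove the loss at every interior rational.

**Remark 2.** Part 1 gives sure screening. Suppose a bounded number of the $p$ covariates satisfy its hypotheses, and the others are continuous and each independent of $Y$. Retain the top $d_n\le p$ covariates, where $d_n\to\infty$ and $\log(p/d_n)=o(\log M)$. At level $\alpha_n=d_n/(p\log M)$, Markov's inequality shows that only $o_P(d_n)$ noise covariates exceed the critical value. Hence all active covariates are retained with probability tending to one, under any dependence among the covariates.

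Theorem 1 rests on the following inequality.

**Theorem 3.** *Assume (C1) and independence. For any weights $w_G\ge0$,*
$$
\operatorname{Var}\Big(\sum_{G=3}^Mw_G\hat Z_G\Big)\le C_\kappa\sum_{G=3}^MGw_G^2\Big(\frac{\log\log G}{\log G}\Big)^3.\tag{2}
$$
*In particular, $\operatorname{Var}(\hat K)=O\{M^3n^{-1}(\log\log M/\log M)^3\}$.*

For $w_G=1/G$, the right side of (2) is bounded in $M$. All scales can therefore be fused at once, and (C3) can be dropped.

**Theorem 4.** *Let $\tilde K=\sqrt n\sum_{G=3}^MG^{-3/2}\hat K(G)$. Under (C1), its null variance is bounded. If also (C2) holds, $v_n\to v$, $r>1/e(v)$ and $\alpha_n\log(1/h)\to\infty$, then the power of $\tilde K$ tends to one.*

### 3.2. Comments on the regularity conditions

Condition (C1) includes the choice $M=\lceil\log n\rceil$ of Mai and Zou and allows many more slices. We need no densities or moments, and no continuity of the conditional law of $X$ in $Y$.

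Conditions (C2) and (C3) ask that $1/M$ match the band width up to a constant factor. Theorem 4 needs no such match. With $M=\lfloor n^{1-\kappa}\rfloor$, one statistic covers all vanishing widths $h\ge2/M$.

Genericity can be removed by randomization. Before slicing, add one uniform random integer to all the $Y$-ranks, modulo $n$. The null law is unchanged. With probability tending to one, the shifted band does not wrap around and its right endpoint in the rank scale is generic. The proof needs nothing more about the position, so Theorem 1 holds for the shifted filter with all midpoints allowed.

The conditions on $\alpha_n$ are real restrictions. In particular, Remark 2 does not cover ultrahigh dimensions in which $\log(p/d_n)$ is of order $\log M$ or larger.

## 4. Discussion

Fusion has two effects. It supplies slices that fit the band, and it stabilizes the null statistic enough for those slices to be noticed. The proof separates two sources of stability in (2). One factor $\log\log G/\log G$ comes from the sensitivity of a maximizer to small perturbations. The other two arise because both endpoints of two slices must nearly agree before their extremes are strongly dependent.

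We have not proved a matching lower bound in (2) or a null limit law for $\hat K$, and neither is needed above. The asymptotics are in $\log M$, so they give no numerical predictions for a small value such as $M=6$.

## Appendix: Technical proofs

The positive constants $c,C$ may change from line to line. Put $u_G=\sqrt{2\log G}$ and $\ell_G=\log u_G$.

Let $\mathcal K$ be a Kiefer process, the continuous centered Gaussian process on $[0,\infty)\times[0,1]$ with covariance $(s\wedge s')(t\wedge t'-tt')$. For $J=(a,b]$, set
$$
W_J(t)=2|J|^{-1/2}\{\mathcal K(b,t)-\mathcal K(a,t)\},\qquad Z_G=\max_{J,J'}\|W_J-W_{J'}\|,
$$
where the maximum is over $G$-slices. Each $W_J/2$ is a Brownian bridge, and
$$
\operatorname{Cov}\{W_J(t),W_{J'}(t')\}=4\rho(J,J')(t\wedge t'-tt').
$$

We use four published results.

- **Gaussian concentration** [see Ledoux (2001)]. If $S$ is the supremum of a bounded centered Gaussian process with variances at most $\nu$, each tail of $S-ES$ at $y>0$ is at most $e^{-y^2/(2\nu)}$.
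- **Interpolation** [see Chatterjee (2014)]. Let $g,g'$ be independent standard Gaussian vectors and $g^s=sg+\sqrt{1-s^2}g'$. For Lipschitz $f$, $\operatorname{Var}f(g)=\int_0^1E\langle\nabla f(g),\nabla f(g^s)\rangle\,ds$.
- **Gaussian correlation** [Royen (2014)]. A centered Gaussian measure satisfies $P(A\cap B)\ge P(A)P(B)$ for closed symmetric convex sets $A,B$.
- **Strong approximation** [Komlós, Major and Tusnády (1975)]. Independent uniforms $V_1,\dots,V_n$ and $\mathcal K$ can be coupled so that, for all $z>0$,
$$
\Pr\Big[\max_{k\le n}\sup_t\Big|\sum_{i\le k}(1\{V_i\le t\}-t)-\sqrt n\,\mathcal K(k/n,t)\Big|>(C\log n+z)\log n\Big]\le Ce^{-cz}.
$$

**Proposition 1.** *(a) $\Pr(\|W_J\|>y)\le2e^{-y^2/2}$ for $y>0$, and $E(Z_G-2u_G)_+\le1/u_G$.*

*(b) Let $N^*$ be the maximum of at least $G/2$ independent standard normals. For large $G$,*
$$
\Pr(N^*\le u_G-3\ell_G/u_G)\le G^{-c},\qquad \Pr(Z_G\le2u_G-6\ell_G/u_G)\le2G^{-c}.
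$$
*Moreover, $E(u_G-N^*)_+\to0$.*

*Proof.* A Brownian bridge $B$ satisfies $\Pr(\sup B>y)=e^{-2y^2}$. This gives the first bound. It also gives $\Pr(Z_G>2u_G+y)\le G^2e^{-(2u_G+y)^2/4}\le e^{-u_Gy}$, which proves (a).

By Mills' ratio, $G\{1-\Phi(u_G-3\ell_G/u_G)\}\ge cu_G^2$. This gives the probability bound for $N^*$, and Cauchy–Schwarz gives the expectation bound. Finally, $Z_G$ is at least the range of the $G$ independent standard normals $W_J(1/2)$. ∎

*Proof of Lemma 1.* Let $N=\lfloor\varepsilon/h\rfloor\ge\varepsilon/(2h)$. Dirichlet's approximation theorem gives a reduced fraction $a/q$ with $q\le N$ and $|qb-a|<1/N$. The hypothesis forces $q>4/\varepsilon$.

As $G$ runs through $q$ consecutive integers, the points $Gb$ modulo one lie within $1/q$ of the respective points of a translate of $\{ja/q:0\le j<q\}$. So at least $2q(\varepsilon-1/q)-1\ge\varepsilon q$ of them satisfy $|Gb|_{\mathbb Z}\le\varepsilon$. The given range contains at least $N/(2q)$ disjoint such blocks, and hence at least $\varepsilon^2/(4h)$ such $G$.

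For each of these, a slice $J$ of length $1/G\ge h$ has its right endpoint within $\varepsilon/G$ of $b$. Therefore $\rho(J,I)\ge(Gh-\varepsilon)/\sqrt{Gh}\ge1-2\varepsilon$. ∎

*Proof of Lemma 2.* If $v$ is irrational, or if $|v_n-v|/h\to\infty$, then $|kb|_{\mathbb Z}/h\to\infty$ for each fixed $k\ge1$, and Lemma 1 applies. Passing to subsequences, we may thus assume $v=a/q$ and $(v_n-v)/h\to y\in\mathbb R$. By reflecting $[0,1]$, assume $y\ge0$. This also reduces $v=1$ to $v=0$.

Apply the map $z\mapsto(z-v)/h$, which preserves $\rho$. The band converges to $B=[\beta/q-1,\beta/q]$, where $\beta=q(y+1/2)$. The possible values are $\beta\ge q/2$ for interior $v$, and $\beta\ge1$ for $v=0$. The slices become
$$
s\,[k/q-1,\ k/q],\qquad s=1/(Gh),\quad k=lq-aG.
$$
Since $\rho$ is the inner product of normalized indicators, replacing the band by $B$ changes it by $o(1)$, uniformly over slices. Reflecting an interval with negative midpoint about zero replaces $k$ by $q-k$ and does not reduce its overlap with $B$. So only $k\ge q/2$ matters.

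Fix such a $k$. We claim that the maximum of $\rho^2$ over $s>0$ is $\min(\beta/k,k/\beta)$, attained at $s=\beta/k$. This is clear if $k=\beta$. Otherwise, $\rho$ is piecewise of the form $c_1s^{1/2}+c_2s^{-1/2}$, which is convex in $\log s$ where positive. Also $\rho\to0$ as $s\to0$ or $\infty$. Its maximum therefore occurs when the right endpoints or the left endpoints agree. The respective values of $\rho^2$ are
$$
1-\frac{|\beta-k|}{\max(\beta,k)},\qquad 1-\frac{|\beta-k|}{\max(|\beta-q|,|k-q|)},
$$
the second only when that alignment is possible. As $|z-q|\le z$ for $z\ge q/2$, the claim follows.

Put $f(\beta)=\max_{k\ge q/2}\min(\beta/k,k/\beta)$ and $k_0=\lceil q/2\rceil$. The minimum of $f$ on $[k,k+1]$, for $k\ge k_0$, is $\sqrt{k/(k+1)}$. Its minimum on $[q/2,k_0]$ is $q/(2k_0)$. For odd $q\ge3$ the latter is the smallest, since $q^2(q+3)<(q+1)^3$. For even $q$, and for $v=0$, the smallest admissible value is $\sqrt{k_0/(k_0+1)}$. In every case $\min f=e(v)$.

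An optimal $k$ occurs for all large $G$ in one residue class modulo $q$. Its optimal value of $Gh$ is $k/\beta\in[2^{-1/2},2^{1/2}]$. Continuity in $s$ now gives (a). Choosing $\beta$ to minimize $f$ gives (b). ∎

To prove the theorems we need five more lemmas. Let $\hat I=(N_1/n,N_2/n]$, where $N_1+1,\dots,N_2$ are the ranks of the observations in the band. Put $\hat h=|\hat I|$ and $\hat\mu=2\delta\sqrt{n\hat h}$. Under (C1) and (C2) we have $nh\ge2n^\kappa$, so
$$
\hat h/h=1+O_P(n^{-\kappa/2}),\qquad \hat\mu=\mu+o_P(1),\qquad \delta^2\le Cn^{-\kappa}\log n.\tag{3}
$$
The endpoints of $\hat I$ are within $O_P(n^{-1/2})$ of those of $I$. Define
$$
\theta_J(x)=\hat\mu\,\rho(J,\hat I)\Delta(x)/\delta,\qquad
Z_G^\theta=\max_{J,J'}\|(W_J-W_{J'})\circ F_0+\theta_J-\theta_{J'}\|.
$$

**Lemma 3.** *Assume (C1). A null sample, with statistics $\hat Z_G^0$, can be coupled with $W$ so that $E(\hat Z_G^0-Z_G)^2\le C(G/n)\log^4n$ for $G\le M$. Under (C2), the band sample can be added to this coupling, with $\hat I$ independent of $W$, so that*
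$$
\max_{G\le M}\big(|\hat Z_G^0-Z_G|+|\hat Z_G-Z_G^\theta|\big)=O_P(n^{-\kappa/5}).
$$

Given weights $w_G\ge0$, write $T,T^\theta,\hat T^0,\hat T$ for the weighted sums of $Z_G,Z_G^\theta,\hat Z_G^0,\hat Z_G$. The *fusion weights* are $w_G=\sqrt G/\sum_{H=3}^M\sqrt H$. For these, $\hat T$ is a constant multiple of $\hat K$.

We argue conditionally on $\hat I$. After discarding an event of vanishing probability, limits in probability concerning $\hat I$ may be treated as deterministic limits. Lemmas 5 and 6 are meant in this sense.

**Lemma 4.** *Inequality (2) holds for $\operatorname{Var}T$, with an absolute constant.*

**Lemma 5.** *Assume (C1) and (C2). Let $\mathcal G$ be a nonempty set of integers in $[1/(2\hat h),3/(2\hat h)]$ on which $\rho_G(\hat I)\ge\rho_*$, and let $w(\mathcal G)$ be its total weight. There are $\sigma_0\in[0,1]$, a standard normal $\xi$ and variables $R,R'\ge0$ such that*
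$$
T^\theta-T\ge w(\mathcal G)\{(2-\sigma_0)(\hat\mu\rho_*-u)+\sigma_0\xi-R\}-R',
$$
*where $ER\le\sqrt{2(1-\rho_*)}+o(1)$ and $ER'\le4\hat\mu\sum_Gw_G(\hat h/G)^{1/2}$.*

**Lemma 6.** *Assume (C1)–(C3), and fix $\varepsilon\in(0,1)$. There is $c>0$ such that, for large $n$, $E(Z_G^\theta-Z_G)_+\le M^{-c}$ for every $G\le M$ with $\hat\mu\rho_G(\hat I)\le(1-\varepsilon)u$.*

**Lemma 7.** *Let $T$ have the fusion weights, or let $T=Z_M$. For every $c>0$, $\sup_y\Pr(y<T\le y+M^{-c})\to0$ as $M\to\infty$.*

*Proof of Theorem 3.* By Lemma 3 and the Minkowski and Cauchy–Schwarz inequalities,
$$
E(\hat T^0-T)^2\le C\frac{M\log^4n}{n}\sum_GGw_G^2.
$$
By (C1), this is at most a constant multiple of the right side of (2). Now apply Lemma 4. ∎

Below, $\tau_n$ denotes the $(1-\alpha_n)$-quantile of $\hat T^0$.

*Proof of Theorem 1.* Use the fusion weights, and take any sequence of models in $\mathcal P_n$. Fix $0<\eta<\lambda/2$. The right endpoint $b$ of $\hat I$ is $v_n+O_P(M^{-1/2})$. So, with probability tending to one, $|kb|_{\mathbb Z}\ge M^{-1/4}/2$ for $1\le k\le\log M$.

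Since $u\sim u_M$, Lemma 1 applies to $\hat I$ with $\varepsilon=\eta/(2u)$. It gives a set $\mathcal G$ with $w(\mathcal G)\ge c\eta^2u^{-2}$ and $\rho_*=1-\eta/u$. In Lemma 5 we then have $\hat\mu\rho_*-u\to\lambda-\eta$, $R=o_P(1)$ and $R'=O_P(u/M)$. If $\xi\ge2\eta-\lambda$, then
$$
(2-\sigma_0)(\lambda-\eta)+\sigma_0\xi\ge2(1-\sigma_0)(\lambda-\eta)+\sigma_0\eta\ge\eta.
$$
By Lemma 3, it follows that $\hat T-\hat T^0\ge c\eta^3u^{-2}$ with probability at least $\Phi(\lambda-2\eta)-o(1)$.

On the other hand, Theorem 3 and Chebyshev's inequality give
$$
(\tau_n-\hat T^0)_+=O_P\{\alpha_n^{-1/2}(\log u)^{3/2}u^{-3}\}=o_P(u^{-2}).
$$
Letting $\eta\downarrow0$ shows that the lower limit of the power is at least $\Phi(\lambda)$.

For the upper bound we use the standard truncated second moment method [see Ingster and Suslina (2003)]. Let $F_0$ be uniform on $[0,1]$. Let $F_1$ have density $1+2\delta$ on $[0,1/2]$ and $1-2\delta$ on $(1/2,1]$. The signal size is $\delta$. A maximal $h$-separated set of generic midpoints gives $N$ essentially disjoint bands, with $1/(3h)\le N\le1/h$.

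Let $P_k$ be the corresponding laws, and $L_k$ their likelihood ratios against the null law with $X\sim F_0$. Conditioning on the responses shows that $E_0L_jL_k=1$ for $j\ne k$. Hence $\bar L=N^{-1}\sum_kL_k1\{L_k\le N\}$ has $E_0\bar L^2\le2$. Every test at level $\alpha_n$ therefore satisfies
$$
N^{-1}\sum_kE_k\varphi\le P_1(L_1>N)+\sqrt{2\alpha_n}.
$$
Under $P_1$, $\log L_1$ is a sum of independent terms of size $O(\delta)$. It has mean $\mu^2/2+o(1)$ and variance $\mu^2(1+o(1))$. Since $\log N=u^2/2+O(1)$, the central limit theorem gives
$$
P_1(L_1>N)=\Phi\{(\mu^2-u^2)/(2\mu)\}+o(1).
$$
This tends to $\Phi(\lambda)$. If instead $r<1$, it tends to zero. ∎

*Proof of Theorem 2.* For part 1, use the fusion weights and choose $1/r<\gamma<e(v)$. Lemma 2(a) gives a set $\mathcal G$ with $w(\mathcal G)\ge c$ and $\rho_*=\sqrt\gamma$. By Lemma 5, $T^\theta-T\ge cu$ with probability tending to one.

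The variable $T$ is the supremum of a centered Gaussian process with variances at most $2$. Also, Lemma 3 gives $\Pr(|\hat T^0-T|>1)\le Cn^{-\kappa}\log^4n\le\alpha_n/2$ for large $n$. By concentration,
$$
T=ET+O_P(1),\qquad \tau_n\le ET+1+2\sqrt{\log(2/\alpha_n)}=ET+o(u).
$$
Together with Lemma 3, this proves part 1.

For part 3, $N_1$ is binomial with variance of order $n$. The probability that $N_1/n$ lies in any given interval of length $O(h)=o(n^{-1/2})$ tends to zero. Thus $|N_1/n-v|/h\to\infty$ in probability. Lemma 2(a) now allows any $\gamma<1$ in the preceding argument.

For part 2, take $v_n=v$ if $v$ is irrational, and otherwise take $v_n=v+yh$ from Lemma 2(b). Since $n^{-1/2}=o(h)$, there is $\varepsilon>0$ such that $\hat\mu\sup_G\rho_G(\hat I)\le(1-\varepsilon)u$ with probability tending to one. By Lemmas 3 and 6, for some $c>0$, both $\hat T\le\hat T^0+M^{-c}$ and $|\hat T^0-T|\le M^{-c}$ hold with probability tending to one. Hence
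$$
\Pr(\hat T>\tau_n)\le\alpha_n+\Pr(|T-\tau_n|\le2M^{-c})+o(1).\tag{4}
$$
The middle term tends to zero by Lemma 7.

For part 4, center the band at the cut point $\lfloor G_n/2\rfloor/G_n$. Then $\rho_{G_n}(\hat I)^2\le\max_J|J\cap\hat I|/\hat h\le1/2+o_P(1)$. So (4) holds with $T=Z_{G_n}$. Along subsequences with $G_n\to\infty$, apply Lemma 7 with $G_n$ in place of $M$. Along subsequences with $G_n$ constant, use the continuity of the distribution function of $Z_G$. ∎

*Proof of Theorem 4.* Take $w_G=1/G$, so that $\hat T=2\tilde K$. Theorem 3 bounds the null variance, so $(\tau_n-\hat T^0)_+=O_P(\alpha_n^{-1/2})=o_P(u)$. For $1/r<\gamma<e(v)$, Lemma 2(a) again gives $w(\mathcal G)\ge c$. In Lemma 5, $ER'=O(u\sqrt h)=o(1)$. The total coupling error is $O_P(n^{-\kappa/5}\log n)$. Therefore $\hat T-\hat T^0\ge cu$ with probability tending to one. ∎

*Proof of Lemma 3.* Take $(V_i)$ and $\mathcal K$ from the strong approximation, independently of the responses. In the null sample, give the observation of rank $i$ the covariate value $F_0^{-1}(V_i)$. In the band sample, replace this by $F_1^{-1}(V_i)$ when $i/n\in\hat I$.

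Put $S_J(t)=\sum_{i/n\in J}(1\{V_i\le t\}-t)$. By concentration, the largest change in $\sqrt n\mathcal K$ caused by rounding its first argument down to $n^{-1}\mathbb Z$ has $L^2$ norm $O(\sqrt{\log n})$. So
$$
\max_J\big\|S_J-\tfrac12\sqrt{n|J|}\,W_J\big\|
$$
has $L^2$ norm $O(\log^2n)$, where the maximum is over all slices with $G\le M$. A $G$-slice contains $n/G+O(1)$ observations, and $\max_J\|W_J\|$ has $L^2$ norm $O(\sqrt{\log n})$. The two claims about $\hat Z_G^0$ follow.

Passing to the band sample changes the number of covariate values at most $x$ in slice $J$ by
$$
\{n|J\cap\hat I|+O(1)\}\Delta(x)+S_{J\cap\hat I}(F_1(x))-S_{J\cap\hat I}(F_0(x)).
$$
After standardization, the first term is $\theta_J(x)+o_P(n^{-\kappa/5})$, uniformly.

Up to sign, the remaining difference is a centered count of at most $n/G+1$ uniforms in an interval of length at most $2\delta$. Bracket that interval by intervals with endpoints in $n^{-1}\mathbb Z$. Bernstein's inequality and a union bound over polynomially many choices bound the difference by $O_P\{\sqrt{(n/G)\delta\log n}+\log n\}$, uniformly. After standardization this is $O_P\{\sqrt{\delta\log n}+\sqrt{M/n}\log n\}$, which is $O_P(n^{-\kappa/5})$ by (3). ∎

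*Proof of Lemma 4.* We follow Chatterjee (2014) in bounding a variance by the overlap of perturbed maximizers. The additional task is to control overlaps between different slicings.

Restrict $t$ in the definition of $Z_G$ to a finite subset of $(0,1)$ containing $1/2$. All bounds below are uniform in this set, so the lemma follows by dominated convergence. Put $\varepsilon_G=A\ell_G/u_G^2$, with $A\ge1$ chosen below, and $\Sigma=\sum_GGw_G^2\varepsilon_G^3$. It suffices to prove $\operatorname{Var}T\le C\Sigma$. Since $\sum_GG^{-1}u_G^{-4}<\infty$, Cauchy–Schwarz gives
$$
\Big(\sum_Gw_Gu_G^{-5}\Big)^2\le C\Sigma.\tag{5}
$$

*Step 1: reduction to high maximizers.* Let $\mathcal A_G$ be the almost surely unique pair of slices attaining $Z_G$, and put $\psi_G=\sum_{J\in\mathcal A_G}|J|^{-1/2}1_J$. Then $\|\psi_G\|_2^2=2$. Let $W^s=sW+\sqrt{1-s^2}W'$, where $W'$ is an independent copy of $W$. For an $L^2[0,1]$-valued function $\Psi$ of $W$, define
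$$
Q(\Psi)=\int_0^1E\langle\Psi(W),\Psi(W^s)\rangle\,ds.
$$
The pair $(W,W^s)$ can be realized as conditionally independent and identically distributed. So $Q$ is a quadratic form with $0\le Q(\Psi)\le E\|\Psi\|_2^2$. Interpolation and the bound $|\operatorname{Cov}\{W_J(t),W_{J'}(t')\}|\le\rho(J,J')$ give $\operatorname{Var}T\le Q(\sum_G w_G\psi_G)$.

Let $\mathcal E_G$ be the event that
$$
Z_G\ge2u_G-6\ell_G/u_G\quad\text{and}\quad\max_J\|W_J\|\le u_G+10\ell_G/u_G.
$$
For $G$ below a large constant $G_0$, set $\mathcal E_G=\emptyset$ instead. We choose $G_0$ after $A$, so that in particular $\varepsilon_G<1/10$ for $G\ge G_0$. Proposition 1 gives $\Pr(\mathcal E_G^c)\le Cu_G^{-10}$. By Minkowski's inequality and (5),
$$
\operatorname{Var}T\le2Q\Big(\sum_Gw_G\psi_G1_{\mathcal E_G}\Big)+C\Sigma.\tag{6}
$$
On $\mathcal E_G$, both slices in $\mathcal A_G$ satisfy $\|W_J\|\ge y_G:=u_G-16\ell_G/u_G$.

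*Step 2: two maximizers.* Let $G_0\le G\le H$. Take a $G$-slice $J$ and an $H$-slice $J'$, and write $\rho=\rho(J,J')$. Let $\pi_s(J,J')$ be the probability that $\{J\in\mathcal A_G\}\cap\mathcal E_G$ holds for $W$ and $\{J'\in\mathcal A_H\}\cap\mathcal E_H$ holds for $W^s$. Exchangeability of the $H$-slices gives $\pi_s\le2/H\le2(GH)^{-1/2}$.

For a second bound, divide $[0,1]$ into $\lceil u_H^6\rceil$ equal cells. The probability that $W_J$ or $W_{J'}^s$ oscillates by more than $1/u_H$ on some cell is at most $Cu_H^6e^{-cu_H^4}\le H^{-2}$. Otherwise, the event defining $\pi_s$ forces $\zeta_1\ge a:=y_G-1/u_H$ and $\zeta_2\ge b:=y_H-1/u_H$ for one of $O(u_H^{12})$ pairs $(\zeta_1,\zeta_2)$ of signed grid values.

For each pair, $a\zeta_1+b\zeta_2$ has variance at most $(1+s\rho)(a^2+b^2)$. Also $a^2+b^2\ge2\log(GH)-C\ell_H$. The normal tail bound, with $1/(1+z)\ge1/2+(1-z)/4$ on $[0,1]$, gives
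$$
\pi_s\le Cu_H^C(GH)^{-1/(1+s\rho)}\le Cu_H^C(GH)^{-1/2}H^{-(1-s\rho)/4}.
$$
Here $C$ does not depend on $A$. Since $H^{-\varepsilon_H/4}=u_H^{-A/8}$, we can fix $A$ so that the two bounds combine to
$$
\pi_s\le(GH)^{-1/2}\big[2\cdot1\{s\rho>1-\varepsilon_H\}+Cu_H^{-10}\big].
$$
Let $N_{GH}$ count the pairs $(J,J')$ with $\rho>1-\varepsilon_H$. As $\sum_{J,J'}\rho(J,J')=\sqrt{GH}$, we obtain
$$
\int_0^1\sum_{J,J'}\rho\,\pi_s\,ds\le\frac{2\varepsilon_HN_{GH}}{\sqrt{GH}}+Cu_G^{-5}u_H^{-5}.\tag{7}
$$
The left side is the $(G,H)$ entry of the quadratic form in $(w_G)$ appearing in (6). By (5), the last term contributes at most $C\Sigma$.

*Step 3: counting nearly equal slices.* Write $\varepsilon=\varepsilon_H$. If $\rho>1-\varepsilon$, then $G\ge(1-2\varepsilon)H$ and $|J\cap J'|\ge(1-\varepsilon)/H$. Hence $|J\triangle J'|\le5\varepsilon/H$. The right endpoints $l/G$ and $m/H$ then satisfy $|lH-mG|\le5\varepsilon G$, so $l$ determines $m$.

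Put $d=\gcd(G,H)$. As $l$ runs from $1$ to $G$, the residue of $lH$ modulo $G$ takes each multiple of $d$ exactly $d$ times. Thus $N_{GH}\le10\varepsilon G+d$. If $G<H$ and $N_{GH}>0$, then $d\le H-G\le2\varepsilon H$, and so $N_{GH}\le12\varepsilon H$.

Off the diagonal, the first term in (7) is therefore at most $C\varepsilon_H^2$, and it vanishes unless $H-G\le2\varepsilon_HH$. Each index $G$ has at most $C\varepsilon_GG$ such neighbors, and $\varepsilon_H\asymp\varepsilon_G$ for each of them. On the diagonal, the term is $2\varepsilon_G\le CG\varepsilon_G^3$. Using $2w_Gw_H\le w_G^2+w_H^2$, the total is at most $C\Sigma$. ∎

*Proof of Lemma 5.* We have $\|\theta_J\|\le2\hat\mu\rho(J,\hat I)$ and $\sum_J\rho(J,\hat I)=(G\hat h)^{1/2}$. Each $G$-slice belongs to the pair attaining $Z_G$ with probability $2/G$, with ties broken at random. Evaluating $Z_G^\theta$ at the maximizer of $Z_G$ gives
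$$
E(Z_G-Z_G^\theta)_+\le4\hat\mu(\hat h/G)^{1/2}.
$$
So we may take $R'=\sum_{G\notin\mathcal G}w_G(Z_G-Z_G^\theta)_+$.

Let $x_0$ attain the supremum defining $\delta$. Changing the signs of $W$ and $\theta$ if necessary, assume $\Delta(x_0)>0$. Put $\sigma_0=\sigma(F_0(x_0))$ and write $W_J(F_0(x_0))=\sigma_0\xi_J$, taking $\xi_J=W_J(1/2)$ if $\sigma_0=0$. The $\xi_J$ are standard normal with correlations $\rho(J,J')$. Set $\xi=\xi_{\hat I}$.

For $G\in\mathcal G$, choose a slice $J$ with $\rho(J,\hat I)\ge\rho_*$. Let $N_G^*$ be the maximum of $-\xi_{J'}$ over the slices disjoint from $\hat I$. There are at least $G/2$ of these. Then
$$
Z_G^\theta\ge(2-\sigma_0)\hat\mu\rho_*+\sigma_0\xi_J+\sigma_0N_G^*.
$$
Consequently $Z_G^\theta-Z_G\ge(2-\sigma_0)(\hat\mu\rho_*-u)+\sigma_0\xi-R_G$, where
$$
R_G=|\xi_J-\xi|+(u_G-N_G^*)_++(Z_G-2u_G)_++2|u_G-u|.
$$
By Proposition 1, $ER_G\le\sqrt{2(1-\rho_*)}+o(1)$ uniformly on $\mathcal G$. Let $R$ be the weighted average of the $R_G$. ∎

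*Proof of Lemma 6.* Put $\eta=\varepsilon/5$. For any two $G$-slices,
$$
|\theta_J(x)-\theta_{J'}(x)|\le\{2-\sigma(F_0(x))\}\hat\mu\rho_G(\hat I).\tag{8}
$$
If $G\le M^{1-\eta}$, this gives $Z_G^\theta-Z_G\le2\hat\mu(G\hat h)^{1/2}\le M^{-\eta/3}$.

For larger $G$, the following hold together with probability at least $1-M^{-c}$:

1. $Z_G\ge(2-3\eta)u$.
2. $\|W_J\|\le\eta u$ for the boundedly many slices meeting $\hat I$.
3. $|W_J(t)|\le(\sigma(t)+\eta)u$ for all $G$-slices $J$ and all $t$.

The first two follow from Proposition 1. For the third, split $[0,1]$ into finitely many intervals on which $\sigma$ varies by at most $\eta/2$. If $\bar\sigma$ is the maximum of $\sigma$ on one of them, the threshold there is at least $\bar\sigma(1+\eta/4)u+\eta u/4$. The expected supremum of $|W_J|$ is bounded, so concentration bounds the exceedance probability by $h^{1+\eta/2}$ for large $n$. Now sum over the intervals and the $O(1/h)$ slices.

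On these events, (8) shows that a pair containing a slice that meets $\hat I$ contributes at most
$$
\sup_{0\le z\le1}\{(2-z)(1-\varepsilon)+z+2\eta\}u=(2-3\eta)u\le Z_G
$$
to $Z_G^\theta$. The other pairs have no drift. So $Z_G^\theta\le Z_G$. Off these events, $Z_G^\theta-Z_G\le2\hat\mu=O(u)$. The lemma follows after decreasing $c$. ∎

*Proof of Lemma 7.* Fix $0<\eta<\min(c,1)/2$, and put $\Gamma(y)=\Pr(T\le y)$. Since $T$ is a seminorm of $\mathcal K$ and Gaussian measures are log-concave, $\log\Gamma$ is concave.

If $2^j\le G<2^{j+1}$, each $G$-slice lies in a window $[i2^{-j},(i+2)2^{-j}]$ with $0\le i<2^j$, and fills at least a quarter of it. At most $2M$ windows are needed. For one window, let $S$ be the supremum of $\|W_J\|$ over all subintervals filling at least a quarter. By scaling, the law of $S$ does not depend on the window. Concentration gives $\Pr\{S>(1-\eta)u_M\}\le M^{-1+2\eta}$ for large $M$.

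The events $\{S\le(1-\eta)u_M\}$ are symmetric and convex. The Gaussian correlation inequality, applied to finite-dimensional approximations, gives
$$
\Gamma\{2(1-\eta)u_M\}\ge(1-M^{-1+2\eta})^{2M}\ge\exp(-4M^{2\eta}).
$$
For $y\ge(2-\eta)u_M$, concavity then yields
$$
\Gamma(y+M^{-c})-\Gamma(y)\le\log\frac{\Gamma(y+M^{-c})}{\Gamma(y)}\le\frac{4M^{2\eta-c}}{\eta u_M}\to0.
$$
Finally, Proposition 1 gives $ET\ge(2-o(1))u_M$, and concentration gives $T=ET+O_P(1)$. So $\Gamma\{(2-\eta)u_M+1\}\to0$, which covers the remaining $y$. ∎

## References

Arias-Castro, E., Castro, R. M., Tánczos, E. and Wang, M. (2018). Distribution-free detection of structured anomalies: Permutation and rank-based scans. *J. Amer. Statist. Assoc.* **113** 789–801.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51** 2402–2425.

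Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statist. Sinica* **23** 409–428.

Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.

Cook, R. D. and Zhang, X. (2014). Fused estimators of the central subspace in sufficient dimension reduction. *J. Amer. Statist. Assoc.* **109** 815–827.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Kim, A. K. H. and Shin, S. J. (2017). The cumulative Kolmogorov filter for model-free screening in ultrahigh dimensional data. arXiv:1701.01560.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

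Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* Amer. Math. Soc.

Mai, Q. and Zou, H. (2015). The fused Kolmogorov filter: A nonparametric model-free screening method. *Ann. Statist.* **43** 1471–1497.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48** 139–145.

Sharpnack, J. and Arias-Castro, E. (2016). Exact asymptotics for the scan statistic and fast alternatives. *Electron. J. Stat.* **10** 2641–2684.

Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.* **38** 1010–1033.
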